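# The optimal convergence exponent of two-level pricing in strongly monotone aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-level pricing scheme, an operator prices the coupling constraints of a game, waits for the agents to reach an equilibrium, and revises the prices. We determine how fast such a scheme can converge. The coupling constraints are affine, and the operator of the game is the gradient of a $\mu$-strongly convex function plus a $\rho\mu$-Lipschitz map, with $\rho<1$. Every strongly monotone Lipschitz operator has this form. Let $\gamma=1-\frac1\pi\arcsin\rho$. First, we show that any deterministic rule observing $T$ equilibria has error at least of order $T^{-\gamma}$ on some quadratic aggregative game of dimension $5T$. Second, we give a rule with power-law memory that, knowing $\mu$, $\rho$ and $T$, attains this rate up to a logarithmic factor, also for nonlinear games with convex individual constraints. Both results hold for Nash and for Wardrop equilibria.

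## I. Introduction

Shared resources are often managed through prices. An operator that does not know the agents' costs can announce a toll, observe the resulting demand and adjust. Paccagnan, Gentile, Parise, Kamgarpour and Lygeros [1] analyze such a scheme for aggregative games. Their Algorithm 1 has an inner loop, in which the population settles at the equilibrium for the current prices, and an outer loop, which moves the prices along the constraint violation. They prove convergence for strongly monotone games without assuming a potential, and leave the rate open [1, Remark 1]. We study the outer loop and ask how much any other price update could gain.

### A lower bound

The best of the first $T$ iterates of that outer loop has worst-case error of order $T^{-1/2}$. In potential games, Nesterov's acceleration improves this to $T^{-1}$ [2]. Without a potential we know of no dimension-free guarantee better than $T^{-1/2}$. We measure the departure from a potential game by a number $\rho\in[0,1)$, defined in Assumption 2, and set
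$$\gamma:=1-\frac{\arcsin\rho}{\pi}\in\left(\tfrac12,1\right]. \tag{1}$$
For every deterministic rule that observes $T$ equilibria we construct a game of dimension $5T$ in which

- the distance from the constrained equilibrium is at least of order $T^{-\gamma}$;
- the constraint violation is at least of order $T^{-2\gamma}$.

Thus the rate of potential games is out of reach for every $\rho>0$. This remains true under all the hypotheses of [1, Theorem 2].

### A matching algorithm

We then modify the outer loop by a small leakage and a power-law memory. Given the constants of Assumption 2 and the horizon $T$, the new rule

- meets both lower bounds at its last iterate, up to logarithmic factors;
- broadcasts only nonnegative prices and measures only the constraint residual.

In particular, for operators that are $\alpha_F$-strongly monotone and $L_F$-Lipschitz, the optimal exponent is $\frac12+\frac1\pi\arcsin(\alpha_F/L_F)$. It exceeds $\frac12$ for every finite condition number.

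### Application

In the route choice game of [1] the Wardrop operator is a gradient and the Nash operator is not. For $M$ drivers with $M$ large, we obtain the exponent $1$ in the first case and $1-O(1/M)$ in the second.

*Organization:* Sections II and III contain the model and the main inequality. Section IV proves the lower bound and reviews related work. Section V presents the algorithm and Section VI the application.

*Notation:* Norms are Euclidean or induced by it, and $[\,\cdot\,]_+$ is the projection on the nonnegative orthant. The canonical vectors are $e_j$, and $\mathcal S_k:=\operatorname{span}\{e_1,\dots,e_k\}$. A point $x\in\mathcal K$ solves VI$(\mathcal K,F)$ if $F(x)^\top(x'-x)\ge0$ for all $x'\in\mathcal K$. There is exactly one solution if $\mathcal K$ is nonempty, closed and convex and $F$ is continuous and strongly monotone [3, Theorem 2.3.3]. For real $t$ we write
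$$(1-\zeta)^{-t}=\sum_{j\ge0}\omega^{(t)}_j\zeta^j,\qquad \omega_j^{(t)}=\prod_{l=1}^j\frac{l-1+t}{l},$$
and $\omega_j^{(t)}=0$ for $j<0$. The sequences $\omega^{(t)}$ and $\omega^{(-t)}$ are inverse under convolution.

## II. Problem formulation

There are $M$ agents. Agent $i$ selects $x^i\in\mathcal X^i\subset\mathbb R^n$ and pays $J^i(x^i,\sigma(x))$, where $\sigma(x)=\frac1M\sum_jx^j$. The profile $x\in\mathcal X:=\prod_i\mathcal X^i$ must satisfy $Ax\le b$, with $0\neq A\in\mathbb R^{m\times Mn}$. The Nash and Wardrop operators are
$$F_{\rm N}(x)=[\nabla_{x^i}J^i(x^i,\sigma(x))]_{i=1}^M,\qquad F_{\rm W}(x)=[\nabla_{x^i}J^i(x^i,z)_{|z=\sigma(x)}]_{i=1}^M .$$
We write $F$ for either one. The corresponding *variational equilibrium* $\bar x$ solves VI$(\{x\in\mathcal X: Ax\le b\},F)$.

**Assumption 1.** The sets $\mathcal X^i$ are convex and compact. The costs are continuously differentiable, and both $J^i(x^i,z)$ and $J^i(x^i,\sigma(x))$ are convex in $x^i$. The constraints satisfy Slater's condition as in [1, Assumption 3], which for affine constraints only asks for feasibility.

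**Assumption 2.** There are $\mu>0$ and $\rho\in[0,1)$ such that $F=\nabla V+W$ on $\mathcal X$, where $V$ is differentiable and $\mu$-strongly convex and $W$ is $\rho\mu$-Lipschitz.

The value $\rho=0$ gives potential games. In general $F$ is strongly monotone with constant $\alpha:=(1-\rho)\mu$.

### A. Pricing rules

Under prices $\lambda\in\mathbb R^m_{\ge0}$ the agents settle at the solution $x(\lambda)$ of VI$(\mathcal X,F+A^\top\lambda)$. Let $\Phi(\lambda):=b-Ax(\lambda)$. Adding the inequalities that define $x(\lambda)$ and $x(\lambda')$ gives
$$(\Phi(\lambda)-\Phi(\lambda'))^\top(\lambda-\lambda')\ge\alpha\|x(\lambda)-x(\lambda')\|^2, \tag{2}$$
so $\Phi$ is monotone and Lipschitz. By [1, Proposition 3], VI$(\mathbb R^m_{\ge0},\Phi)$ has solutions, and each of them induces $\bar x$. Let $\bar\lambda$ be the solution of least norm. We measure errors in units of
$$D:=\|A\|\,\|\bar\lambda\|/\alpha,$$
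which by (2) bounds the initial error $\|x(0)-\bar x\|$.

**Definition 1 (Pricing rule).** A pricing rule with $T$ rounds is a deterministic procedure that knows $M,A,b,\mu,\rho$ and $\|\bar\lambda\|$. In round $k$ it selects $\lambda_k$ as a function of its past observations and observes $x_k:=x(\lambda_k)$. After round $T$ it returns an estimate $\hat x\in\mathbb R^{Mn}$. □

The rule sees every individual strategy and has unlimited memory and computing power. It learns about the costs and the sets $\mathcal X^i$ only through equilibria. The definition therefore excludes schemes that use the transient of the inner loop or prescribe gradient steps, such as [1, Algorithm 2].

### B. Sufficient conditions for Assumption 2

**Lemma 1.**

1. If $F$ is $\alpha_F$-strongly monotone and $L_F$-Lipschitz, then Assumption 2 holds with $\rho^2=1-\alpha_F^2/L_F^2$ and $\alpha=\alpha_F/(1+\rho)$.
2. Let $J^i(x^i,z)=v^i(x^i)+p(z)^\top x^i$, where each $v^i$ is $\alpha_v$-strongly convex and $p$ is monotone and $L_p$-Lipschitz. Then $F_{\rm W}$ satisfies Assumption 2 with $\rho^2=L_p^2/(\alpha_v^2+L_p^2)$ and $\alpha=\alpha_v/(1+\rho)$.

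*Proof.* 1) Take $\mu=L_F^2/\alpha_F$ and $V=\frac\mu2\|x\|^2$. The squared Lipschitz constant of $F-\mu I$ is at most $L_F^2-2\mu\alpha_F+\mu^2=\rho^2\mu^2$.

2) Take $\beta=L_p^2/\alpha_v$, $\mu=\alpha_v+\beta$ and $V=\sum_iv^i(x^i)+\frac\beta2\|x\|^2$. The map $x\mapsto[p(\sigma(x))]_{i=1}^M$ is monotone and $L_p$-Lipschitz. After subtracting $\beta x$, its squared Lipschitz constant is at most $L_p^2+\beta^2=\rho^2\mu^2$. ∎

The next proposition uses a standard argument and serves as a baseline. Its proof is in the Appendix.

**Proposition 1.** Consider the outer loop of [1], namely $\lambda_{k+1}=[\lambda_k-\tau\Phi(\lambda_k)]_+$, started at $\lambda_1=0$.

1. Under Assumptions 1 and 2, the step $\tau=\alpha/\|A\|^2$ gives $\min_{k\le T}\|x_k-\bar x\|\le D/\sqrt T$.
2. For every $T$ there is a game with $\rho=0$ in which $\min_{k\le T}\|x_k-\bar x\|\ge D/(4\sqrt T)$ for all $0<\tau\le2\alpha/\|A\|^2$.

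## III. Connection with fractional differences

The analysis of accelerated methods uses inequalities that hold for gradients and fail for general monotone maps. This section shows that a fractional version survives under Assumption 2.

Fix $s\in(0,1)$ and let $\eta_j:=-\omega_j^{(-s)}$ for $j\ge1$. Then $\eta_j>0$ and $\sum_j\eta_j=1$. For finitely supported vector sequences $f,g$ indexed by $\mathbb Z$, define
$$\langle f,g\rangle:=\sum_kf_k^\top g_k,\qquad(\Delta^sf)_k:=f_k-\sum_{j\ge1}\eta_jf_{k-j},$$
together with $\|f\|^2:=\langle f,f\rangle$ and
$$\mathcal E(f):=\langle f,\Delta^sf\rangle=\frac12\sum_k\sum_{j\ge1}\eta_j\|f_k-f_{k-j}\|^2. \tag{3}$$

**Lemma 2.** For all such $f,g$,
$$|\langle f,\Delta^sg\rangle|\le\frac{\sqrt{\mathcal E(f)\mathcal E(g)}}{\cos(s\pi/2)},\qquad|\langle f,\Delta^sg\rangle|\le\sqrt{2\mathcal E(f)}\,\|g\|.$$

*Proof.* The Fourier symbol of $\Delta^s$ is $\psi(t)=(1-e^{-\mathrm it})^s$, and $\mathcal E(f)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\psi\,\|\hat f\|^2dt$. Since $|\arg\psi|\le s\pi/2$, we have $|\psi|\le\operatorname{Re}\psi/\cos(s\pi/2)$. Since $|1-\psi|\le\sum_j\eta_j=1$, we have $|\psi|^2\le2\operatorname{Re}\psi$. Both claims now follow from the Parseval identity and the Cauchy–Schwarz inequality. ∎

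**Lemma 3.** Let Assumptions 1 and 2 hold. Let $\lambda_k$, $k\in\mathbb Z$, be prices that equal $\lambda^\circ$ for all but finitely many $k$. Set $\ell_k=\lambda_k-\lambda^\circ$ and $h_k=x(\lambda_k)-x(\lambda^\circ)$. Then
$$-\langle Ah,\Delta^s\ell\rangle\ \ge\ \mu\Big(1-\frac{\rho}{\cos(s\pi/2)}\Big)\mathcal E(h).$$

*Proof.* Write $x_k=x(\lambda_k)$, $x^\circ=x(\lambda^\circ)$ and $w_k=W(x_k)-W(x^\circ)$. Define
$$\tilde V(x):=V(x)-V(x^\circ)+(W(x^\circ)+A^\top\lambda^\circ)^\top(x-x^\circ).$$
The variational inequality for $x_k$ says that $(\nabla\tilde V(x_k)+w_k+A^\top\ell_k)^\top(x-x_k)\ge0$ for all $x\in\mathcal X$. Take $x=x_{k+j}$ and use strong convexity:
$$-(w_k+A^\top\ell_k)^\top(h_k-h_{k+j})\ge\tilde V(x_k)-\tilde V(x_{k+j})+\tfrac\mu2\|h_k-h_{k+j}\|^2 .$$
Sum over $k$. The terms in $\tilde V$ cancel, since only finitely many are nonzero. Multiplying by $\eta_j$ and summing over $j$ gives
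$$-\langle h,\Delta^sw\rangle-\langle Ah,\Delta^s\ell\rangle\ge\mu\,\mathcal E(h).$$
For all $k,l$ we have $\|w_k-w_l\|\le\rho\mu\|h_k-h_l\|$, so (3) gives $\mathcal E(w)\le\rho^2\mu^2\mathcal E(h)$. The first bound of Lemma 2 concludes the proof. ∎

The constant in Lemma 3 is positive exactly when $1+s<2\gamma$. The next section shows that this limit belongs to the problem itself.

## IV. A lower bound for all pricing rules

**Theorem 1.** Let $\rho\in[0,1)$, $M\ge2$ and $T\ge1$, and fix $F=F_{\rm W}$ or $F=F_{\rm N}$. For every pricing rule with $T$ rounds there is a game with $n=5T$ and $m=6T$, satisfying Assumptions 1 and 2 with this $\rho$, in which $D>0$ and
$$\|\hat x-\bar x\|\ge\frac{(1-\rho^2)^{1/4}}{180}\,\frac{D}{T^{\gamma}},\qquad\min_{k\le T}\|[Ax_k-b]_+\|\ge\frac1{180}\,\frac{\|A\|D}{T^{2\gamma}}.$$
The agents are identical, with quadratic costs and polytopes as strategy sets. The coupling constraint fixes $3T$ components of $\sigma(x)$.

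For $F=F_{\rm W}$, the game can be chosen to belong to both classes of Lemma 1 with this $\rho$. Alternatively, it can be chosen to satisfy all the hypotheses of [1, Theorem 2].

Put $\theta=\arcsin\rho$, $\nu=2\gamma\in(1,2]$, $d=2T$ and $a_j=\omega_j^{(\nu)}$. The construction uses the matrix $H\in\mathbb R^{d\times d}$ with entries
$$H_{kj}:=-\tfrac18\,\omega^{(-\nu)}_{j-k+1}.$$
For $\rho=0$ this is a multiple of the tridiagonal matrix in Nesterov's lower bound [4]. The following properties are proved in the Appendix.

**Lemma 4.**

1. $|\operatorname{Im}v^*Hv|\le\tan\theta\,\operatorname{Re}v^*Hv$ for all $v\in\mathbb C^d$.
2. $v^\top Hv\ge\frac{\cos\theta}{16\,d^{\nu}}\|v\|^2$ and $v^\top Hv\ge2\|Hv\|^2$ for all $v\in\mathbb R^d$.
3. If $k<d$ and $y\in H\mathcal S_k$, then $y\in\mathcal S_{k+1}$ and $\sum_{j=1}^{k+1}a_{j-1}y_j=0$.
4. $1=a_0\le a_1\le\cdots$, and $a_T\le eT^{\nu-1}$.
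5. The vector $\bar\xi:=H^{-1}e_1$ satisfies $\|\bar\xi\|\le8\sqrt{2T}$ and $\operatorname{dist}(\bar\xi,\mathcal S_T)^2\ge\|\bar\xi\|^2/24$.

*Proof of Theorem 1.* We define a family of games, show that each round reveals one new direction, and then bound the errors.

*The games.* Split $G:=H^{-1}$ into its symmetric part $G_s$ and its skew part $G_a$. Substituting $y=Hv$ in statements 1 and 2 of Lemma 4 gives
$$G_s\succeq2I,\qquad\|G_s^{-1/2}G_aG_s^{-1/2}\|\le\tan\theta.$$
Let $B=(G_s-I)^{1/2}$, so that $B^2\succeq\frac12G_s$. Given $O_1\in\mathbb R^{3T\times d}$ with orthonormal columns and an orthogonal $O_2\in\mathbb R^{d\times d}$, set
$$U:=\begin{bmatrix}O_1\\O_2B\end{bmatrix},\qquad C:=UG_s^{-1}G_aG_s^{-1}U^\top.$$
Then $U^\top U=G_s$ and $U^\top(I+C)U=G$. The matrix $C$ is skew, and $\|C\|\le\tan\theta$ because $UG_s^{-1/2}$ has orthonormal columns. Every agent has the strategy set
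$$\mathcal X^i:=U\mathcal Y,\qquad\mathcal Y:=\{y\in\mathbb R^d:|y_j|\le2^j\text{ for all }j\}.$$

The coupling constraint requires the first $3T$ components of $\sum_ix^i$ to equal $-MO_1e_1$. We write each equality as two inequalities, so $\|A\|=\sqrt{2M}$. Prices $\lambda=[\lambda';\lambda'']$ act only through the net price $\lambda'-\lambda''$.

Let $\mu=1/\cos^2\theta$. We use one of three costs:

- (a) $J^i=\frac12\|x^i\|^2+(Cz)^\top x^i$, with $F=F_{\rm W}$;
- (b) $J^i=\frac12\|x^i\|^2+\frac M{M-1}(Cz)^\top x^i$, with $F=F_{\rm N}$;
- (c) $J^i=\frac\mu2\|x^i\|^2+(Cz-\tan^2\!\theta\,z)^\top x^i$, with $F=F_{\rm W}$.

Assumption 1 holds in each case; for (c) the convexity follows from $\mu-\frac2M\tan^2\theta\ge1$. To verify Assumption 2, note that a skew matrix $S$ with $\|S\|\le\tan\theta$ satisfies
$$\|S-\tan^2\!\theta\,I\|\le\sqrt{\tan^2\theta+\tan^4\theta}=\rho\mu. \tag{4}$$
In cases (a) and (b), $F=I+S$ for such a matrix, namely $S=\frac1M\mathbb 1\mathbb 1^\top\otimes C$ and $S=\frac1{M-1}(\mathbb 1\mathbb 1^\top-I)\otimes C$. In case (c), apply (4) to $C$. Thus Assumption 2 holds with $V=\frac\mu2\|x\|^2$, and $\alpha=1/(1+\rho)\ge\frac12$.

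Game (a) belongs to both classes of Lemma 1, with $\alpha_F=\alpha_v=1$, $L_F=1/\cos\theta$ and $L_p=\tan\theta$. In game (c), an agent's optimal response is the projection on $\mathcal X^i$ of a $\rho$-Lipschitz affine function of $z$. It is therefore nonexpansive, as required by [1, Assumption 4].

*The equilibria.* In all three games, if every agent plays $Uy$, then every block of $F$ equals $(I+C)Uy$. By uniqueness, at $x(\lambda)$ every agent plays $Uy$, where
$$y\text{ solves VI}(\mathcal Y,\ y\mapsto Gy+\xi),\qquad\xi:=O_1^\top(\lambda'-\lambda''). \tag{5}$$
The coupling constraint holds if and only if $y=-e_1$. This point is interior to $\mathcal Y$, so the condition is equivalent to $\xi=\bar\xi$. Hence $\bar x^i=-Ue_1$, and $\bar\lambda$ consists of the positive and negative parts of $O_1\bar\xi$. In particular,
$$\|\bar\lambda\|=\|\bar\xi\|,\qquad D^2\le8M\|\bar\xi\|^2,\qquad\|A\|D\le4M\|\bar\xi\|. \tag{6}$$

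We claim that in (5)
$$\xi\in\mathcal S_k,\ k<d\quad\Longrightarrow\quad y\in H\mathcal S_k\subseteq\mathcal S_{k+1}. \tag{7}$$
To see this, let $y$ solve the relaxed problem in which only the first $k$ coordinates are bounded. Then $(Gy+\xi)_j=0$ for $j>k$, so $Gy\in\mathcal S_k$ and $y\in H\mathcal S_k$. Statements 3 and 4 of Lemma 4 give $y_j=0$ for $j>k+1$ and $|y_{k+1}|\le\sum_{j\le k}2^j<2^{k+1}$. Thus $y\in\mathcal Y$, and $y$ solves (5).

*Choice of the game.* Fix the first column $o_1$ of $O_1$. This determines all the data known to the rule. When the rule announces its $k$-th net price, choose a unit vector $o_{k+1}$ orthogonal to $o_1,\dots,o_k$ and to all net prices announced so far. After round $T$, choose the remaining columns in the same way. This is possible because each column must be orthogonal to at most $3T-1$ vectors.

In round $k$, the vector $\xi$ then lies in $\mathcal S_k$ and is determined by $o_1,\dots,o_k$. Let $y^{(k)}$ be the solution of (5). By (7), the strategy $[O_1y^{(k)};By^{(k)}]$ is determined by $o_1,\dots,o_{k+1}$, and we report it for every agent.

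These reports are the true equilibria of the game with $O_2=I$. They are also the true equilibria when $O_2$ is the reflection that fixes $\mathcal L:=BH\mathcal S_T$ and negates $\mathcal L^\perp$. The rule therefore returns the same $\hat x$ in both games.

*Distance.* The variational equilibria of the two games are $2\sqrt M\operatorname{dist}(Be_1,\mathcal L)$ apart. For $v\in\bar\xi+\mathcal S_T$, statements 2 and 5 of Lemma 4 give
$$\|BHv\|^2\ge\tfrac12(Hv)^\top G(Hv)=\tfrac12v^\top Hv\ge\frac{\cos\theta}{32\,(2T)^\nu}\cdot\frac{\|\bar\xi\|^2}{24}.$$
The minimum of the left side is $\operatorname{dist}(Be_1,\mathcal L)^2$. By (6) and $2^\nu\le4$, in one of the two games
$$\|\hat x-\bar x\|^2\ge\frac{\cos\theta}{24576}\,\frac{D^2}{T^{\nu}}.$$
Since $24576<180^2$, the first bound follows.

*Violation.* In both games $\|[Ax_k-b]_+\|=M\|y^{(k)}+e_1\|$, with $y^{(k)}\in H\mathcal S_T$. By statement 3 of Lemma 4, the vector $y^{(k)}+e_1$ has inner product $1$ with $(a_0,\dots,a_T,0,\dots,0)$. Hence
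$$\|y^{(k)}+e_1\|\ge\frac1{\sqrt{2T}\,eT^{\nu-1}}\ge\frac{\|\bar\xi\|}{16\,e\,T^\nu}.$$
The second bound follows from (6) and $64e<180$. ∎

### A. Comparison with the literature

The analysis of the outer loop in [1] follows [5] and uses only the co-coercivity of $\Phi$. For co-coercive maps, Halpern's iteration reduces the residual at rate $T^{-1}$ [6], which is optimal [7]. Through (2) this gives the exponent $\frac12$ for the strategies. For potential games the exponent $1$ is attained in [2], and lower bounds of that order for affinely constrained problems appear in [8]. Formula (1) joins these two endpoints. Geometric rates, such as those of [9], need additional conditions on the constraints.

The adaptive choice of $O_1$ is the resisting oracle of Nemirovsky [10]. Up to scaling and transposition, $H$ is the shifted Grünwald matrix used to discretize fractional derivatives [11].

For *linear* equations it is classical that the speed of polynomial iterations is governed by the conformal geometry of the spectrum [12], [13]. The number $2\gamma\pi$ is the exterior angle of a sector of half-angle $\theta$, so (1) is the exponent that this theory suggests. Spectral arguments were applied to games in [14]. They do not give global guarantees for the map $\Phi$, which is nonlinear and nonsmooth.

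Lemma 3 supplies those guarantees. Its gradient part is the multiplier inequality of Zames and Falb [15] and of Willems and Brockett [16], which was brought to the analysis of algorithms in [17]. The additional step is to choose a fractional multiplier, whose energy (3) also controls the nonlinear term $W$.

## V. A pricing rule with power-law memory

The rule below keeps an internal variable $u_k$, updated as in [1] except for a leakage factor $q$. The broadcast price adds to it a weighted sum of its past values. The weights $\omega_j^{(s)}$ are positive and decay like $j^{s-1}$.

---

**Algorithm F (fractional pricing)**

**Initialization:** Given $T\ge50$, set $u_0=0$ and
$$s=(2\gamma-1)\Big(1-\frac1{\ln T}\Big),\qquad q=1-\frac{6\ln T}T,\qquad\tau=\frac{\alpha}{4\|A\|^2\ln T}.$$

**Iterate** for $k=1,\dots,T$:

1. The operator broadcasts $\ \lambda_k=u_{k-1}+\sum_{j=1}^{k-1}\omega_j^{(s)}q^ju_{k-j}$.
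2. The agents settle at $\ x_k=x(\lambda_k)$.
3. The operator updates $\ u_k=[\,qu_{k-1}-\tau(b-Ax_k)\,]_+$.

---

With $s=0$ and $q=1$ these steps reduce to the outer loop of [1]. The leakage acts as a Tikhonov regularization, a standard way to make residuals small [18]. Projecting the internal variable and broadcasting a positive combination of its values follows the accelerated scheme of [19].

**Theorem 2.** Let Assumptions 1 and 2 hold for $F=F_{\rm W}$ or $F=F_{\rm N}$. For every $T\ge50$, Algorithm F satisfies
$$\|x_T-\bar x\|\le10\,(\ln T)^{3/2}\,\frac D{T^\gamma},\qquad\|[Ax_T-b]_+\|\le400\,(\ln T)^3\,\frac{\|A\|D}{T^{2\gamma}}.$$

The proof is in the Appendix.

**Remark 1 (Inexact inner loop).** Suppose that step 3 uses a profile within distance $\varepsilon_0$ of $x(\lambda_k)$. Then the two bounds hold for $x(\lambda_T)$ with the additional terms $T\varepsilon_0$ and $T\|A\|\varepsilon_0$. This is shown at the end of the proof.

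### A. Optimal exponents

Define the *optimal exponent* of a class of games as the supremum of all $r$ for which pricing rules can guarantee $\|\hat x-\bar x\|=O(DT^{-r})$, uniformly over the class and in all dimensions. Theorems 1 and 2, together with Lemma 1 and a rescaling of the costs, give the following.

**Corollary 1.** For every $M\ge2$, the optimal exponents under Assumption 1 are those of Table I.

| Class of games | Optimal exponent |
|---|---|
| Assumption 2 with a given $\rho$ | $1-\frac1\pi\arcsin\rho$ |
| $F$ is $\alpha_F$-strongly monotone and $L_F$-Lipschitz | $\frac12+\frac1\pi\arcsin(\alpha_F/L_F)$ |
| $F=F_{\rm W}$, with the costs of Lemma 1, statement 2 | $1-\frac1\pi\arctan(L_p/\alpha_v)$ |

*Table I. Optimal exponents of deterministic two-level pricing.*

For example, at condition number $L_F/\alpha_F=2$ the exponent is $\frac23$. Relative accuracy $\varepsilon$ then takes order $\varepsilon^{-3/2}$ price updates in the worst case, up to logarithms, compared with $\varepsilon^{-2}$ for the outer loop of [1].

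## VI. Route choice in a road network

In the model of [1, Section VII], driver $i$ selects a point of a flow polytope $\mathcal X^i\subseteq[0,1]^E$ and pays
$$J^i(x^i,\sigma)=\frac{\beta^i}2\|x^i-\tilde x^i\|^2+\sum_{e=1}^Et_e(\sigma_e)x_e^i,$$
where $\tilde x^i$ is a preferred route and $\beta^i\ge\hat\beta>0$. The coupling constraints are edge capacities. The travel times satisfy $0\le t_e'\le L_1$, and each $t_e'$ is $L_2$-Lipschitz. For the smoothed queuing times of [1], one can take $L_1=\max_e1/(2f_e)$ and $L_2=\max_e1/(4f_e\Delta_e)$.

**Corollary 2.** Suppose that the capacities are feasible, and set $\rho_M:=(L_1+L_2)/(\hat\beta M)$.

1. For the Wardrop equilibrium, Theorem 2 holds with $\mu=\hat\beta$ and $\gamma=1$.
2. If $\rho_M<1$, then for the Nash equilibrium Theorem 2 holds with $\mu=\hat\beta$ and $\rho=\rho_M$. In particular $\gamma\ge1-\rho_M/2$.

*Proof.* The operator $F_{\rm W}$ is the gradient of the $\hat\beta$-strongly convex function
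$$V(x)=\sum_i\frac{\beta^i}2\|x^i-\tilde x^i\|^2+M\sum_e\int_0^{\sigma_e(x)}t_e(z)\,dz.$$
The difference $W=F_{\rm N}-F_{\rm W}$ acts separately on each vector $x_e=[x_e^i]_{i=1}^M$, mapping it to $\frac1Mt_e'(\sigma_e)x_e$. Since $\|x_e\|\le\sqrt M$ and $\sigma_e$ is $M^{-1/2}$-Lipschitz in $x_e$, the map $W$ is $(L_1+L_2)/M$-Lipschitz. This gives Assumption 2 in both cases.

Apart from Assumption 2, the proof of Theorem 2 uses only that $\mathcal X$ is compact and convex, that $F$ is continuous, and that $\bar\lambda$ exists. The last fact holds because all constraints are affine and feasible. Finally, $\arcsin\rho\le\pi\rho/2$. ∎

## VII. Conclusions

Under Assumption 2, the optimal dimension-free exponent of deterministic two-level pricing is $1-\frac1\pi\arcsin\rho$. The outer loop of [1] can thus be accelerated for every strongly monotone Lipschitz game. In the worst case, the rate of potential games is lost as soon as $\rho>0$. We have not determined whether the logarithmic factors are necessary, nor whether randomized rules can do better.

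## Appendix: Proofs

### Proof of Proposition 1

1) By (2) and nonexpansiveness of the projection,
$$\|\lambda_{k+1}-\bar\lambda\|^2\le\|\lambda_k-\bar\lambda\|^2-\tau(2\alpha-\tau\|A\|^2)\|x_k-\bar x\|^2.$$
Summing gives $\sum_k\|x_k-\bar x\|^2\le D^2$.

2) Let $a=1/(2\sqrt T)$, $J^i=\frac12\|x^i\|^2$ and $\mathcal X^i=\{t\,[a;\sqrt{1-a^2}]:|t|\le1\}$. Impose $\sum_ix_1^i\le-Ma^2$. For $\lambda\in[0,1]$ every agent selects $t=-a\lambda$, so $\Phi(\lambda)=Ma^2(\lambda-1)$. Thus $\alpha=\bar\lambda=1$ and $D=\|A\|=\sqrt M$. For $k\le T$ we get $1-\lambda_k=(1-\tau Ma^2)^{k-1}\ge\frac12$, while $\|x_k-\bar x\|=aD(1-\lambda_k)$. ∎

### Proof of Lemma 4

Write $c_j=\omega_j^{(-\nu)}$. Then $c_0=1$, $c_1=-\nu$, $c_j\ge0$ for $j\ge2$, and $\sum_jc_j=0$.

1) With $\hat v(t)=\sum_kv_ke^{-\mathrm ikt}$ we have $v^*Hv=\frac1{2\pi}\int_0^{2\pi}\varphi(t)|\hat v(t)|^2dt$, where
$$\varphi(t)=-\tfrac18e^{-\mathrm it}(1-e^{\mathrm it})^\nu=\tfrac18\big(2\sin\tfrac t2\big)^\nu e^{\mathrm i\theta(1-t/\pi)}.$$
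The claim follows from $|\arg\varphi|\le\theta$.

2) Since $|\hat v|^2\le d\|v\|^2$, the points within $\pi/(2d)$ of $0$ or $2\pi$ carry at most half of the integral $\frac1{2\pi}\int|\hat v|^2=\|v\|^2$. At all other points $2\sin\frac t2\ge1/d$, so $\operatorname{Re}\varphi\ge\cos\theta/(8d^\nu)$. This proves the first inequality.

For the second, write $H=\frac\nu8(I-P)$. The matrix $P$ has nonnegative entries, and its row and column sums are at most one, so $\|P\|\le1$. Hence $\|(I-P)v\|^2\le2v^\top(I-P)v$, which gives $\|Hv\|^2\le\frac\nu4v^\top Hv\le\frac12v^\top Hv$.

3) We have $H_{lj}=0$ for $l>j+1$. For $1\le j<d$,
$$\sum_{l=1}^{j+1}a_{l-1}H_{lj}=-\tfrac18(a*c)_j=0.$$

4) The ratios $a_j/a_{j-1}=1+(\nu-1)/j$ are at least one, and $a_T\le\exp((\nu-1)(1+\ln T))\le eT^{\nu-1}$.

5) We claim that $\bar\xi_j=8a_{d-j}/a_d$. For $k\ge2$, row $k$ of $H$ applied to this vector gives $-(a*c)_{d-k+1}/a_d=0$. Row $1$ gives $-((a*c)_d-c_0a_d)/a_d=1$. This proves the claim, and it follows that $\|\bar\xi\|^2\le64\cdot2T$.

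Since $\nu\le2$, the sequence $a_j/(j+1)$ is nonincreasing. Therefore
$$\operatorname{dist}(\bar\xi,\mathcal S_T)^2=64\sum_{j=0}^{T-1}\frac{a_j^2}{a_d^2}\ge64\sum_{j=1}^T\frac{j^2}{(2T+1)^2}\ge\frac{64\,T}{12}\ge\frac{\|\bar\xi\|^2}{24}.\qquad∎$$

### Proof of Theorem 2

We show that the iterates approach a regularized equilibrium geometrically, and that this point is close to $\bar x$.

For $T\ge50$ we have $s\in(0,1)$ and $q\in[\frac12,1)$. Put $c:=\alpha/\ln T$, so that $\tau=c/(4\|A\|^2)$. Since $s\pi/2=(1-1/\ln T)\arccos\rho$, concavity of the cosine gives $\cos(s\pi/2)\ge\rho+(1-\rho)/\ln T$. Hence the constant in Lemma 3 is at least $c$.

*The regularized equilibrium.* Let $\epsilon:=(1-q)^{1+s}/\tau$, let $\lambda^\circ$ solve VI$(\mathbb R^m_{\ge0},\Phi+\epsilon I)$, and put $x^\circ=x(\lambda^\circ)$. Adding the variational inequalities for $\lambda^\circ$ and $\bar\lambda$ and using (2) gives
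$$\alpha\|x^\circ-\bar x\|^2\le\epsilon\,(\lambda^\circ)^\top(\bar\lambda-\lambda^\circ).$$
Together with $\Phi(\lambda^\circ)+\epsilon\lambda^\circ\ge0$, this implies
$$\|\lambda^\circ\|\le\|\bar\lambda\|,\qquad\|x^\circ-\bar x\|^2\le\frac{\epsilon\|\bar\lambda\|^2}{4\alpha},\qquad\|[Ax^\circ-b]_+\|\le\epsilon\|\bar\lambda\|. \tag{8}$$
Let $u^\circ:=(1-q)^s\lambda^\circ$. Then $qu^\circ-\tau\Phi(\lambda^\circ)=u^\circ-\tau(\Phi(\lambda^\circ)+\epsilon\lambda^\circ)$, so complementarity gives
$$u^\circ=[qu^\circ-\tau\Phi(\lambda^\circ)]_+. \tag{9}$$
For $1\le k\le T$ define
$$h_k=x_k-x^\circ,\quad g_k=-Ah_k,\quad\ell_k=\lambda_k-\lambda^\circ,\quad v_k=u_k-u^\circ,\quad\delta_k=u_k-u_{k-1},$$
and let $v_0=-u^\circ$. We bound $\Sigma:=\sum_{k=1}^Tq^{-k}g_k^\top v_k$ from both sides.

*Upper bound.* Adding the projection inequalities for step 3 and for (9) gives
$$\tau g_k^\top v_k\le(qv_{k-1}-v_k)^\top v_k=\tfrac q2\|v_{k-1}\|^2-\tfrac12\|v_k\|^2-\tfrac q2\|\delta_k\|^2-\tfrac{1-q}2\|v_k\|^2. \tag{10}$$
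Drop the last term, multiply by $q^{-k}/\tau$ and sum. The first two terms telescope. Since $q\ge\frac12$ and $\|u^\circ\|\le\|\lambda^\circ\|$, we obtain
$$\Sigma\le\frac{\|A\|^2}c\Big(2\|\lambda^\circ\|^2-\sum_{k=1}^Tq^{-k}\|\delta_k\|^2\Big). \tag{11}$$

*Lower bound.* Set $u_k=0$ for $k\le0$, and let $z_k:=\sum_{j\ge0}\omega_j^{(s)}q^ju_{k-j}$. Then $z_k=0$ for $k\le0$. By step 1,
$$y_k:=z_k-\lambda^\circ=\ell_k+\delta_k\qquad(1\le k\le T).$$
Inverting the convolution gives $u_k=z_k-\sum_{j\ge1}\eta_jq^jz_{k-j}$. Likewise $u^\circ=\lambda^\circ-\sum_{j\ge1}\eta_jq^j\lambda^\circ$. Subtracting,
$$v_k=y_k-\sum_{j=1}^{k-1}\eta_jq^jy_{k-j}+r_k\lambda^\circ,\qquad r_k:=\sum_{j\ge k}\eta_jq^j. \tag{12}$$
Note that $0\le q^{-k}r_k\le\bar\eta_k$, where $\bar\eta_k:=\sum_{j\ge k}\eta_j\le1$.

For a sequence $f$, let $f^{[l]}$ agree with $f$ on $\{l,\dots,T\}$ and vanish elsewhere. Choose $\kappa_1=q^{-1}$ and $\kappa_l=q^{-l}-q^{-(l-1)}>0$ for $l\ge2$, so that $\sum_{l\le k}\kappa_l=q^{-k}$. Exchanging the order of summation and using (12),
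$$\sum_{l=1}^T\kappa_l\langle g^{[l]},\Delta^sy^{[l]}\rangle=\sum_{k=1}^Tg_k^\top\Big(q^{-k}y_k-\sum_{j=1}^{k-1}\eta_jq^{-(k-j)}y_{k-j}\Big)=\Sigma-\sum_{k=1}^Tq^{-k}r_kg_k^\top\lambda^\circ. \tag{13}$$

Apply Lemma 3 to the prices that equal $\lambda_k$ on $\{l,\dots,T\}$ and $\lambda^\circ$ elsewhere. Bound the contribution of $\delta$ by the second inequality of Lemma 2, using $\mathcal E(g^{[l]})\le\|A\|^2\mathcal E(h^{[l]})$. This gives
$$\langle g^{[l]},\Delta^sy^{[l]}\rangle\ge c\,\mathcal E(h^{[l]})-\|A\|\sqrt{2\mathcal E(h^{[l]})}\,\|\delta^{[l]}\|\ge\frac c2\mathcal E(h^{[l]})-\frac{\|A\|^2}c\|\delta^{[l]}\|^2.$$
In (3), the index pairs $(T+j,T)$ contribute $\frac12\|h_T\|^2$ to $\mathcal E(h^{[l]})$ for every $l$. For $l=1$, the pairs $(k,k-j)$ with $1\le k\le T$ and $j\ge k$ contribute a further $\frac12\sum_k\bar\eta_k\|h_k\|^2$. Substituting in (13) and using $\kappa_1\ge1$,
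$$\Sigma\ge\frac c4q^{-T}\|h_T\|^2-\frac{\|A\|^2}c\sum_{k=1}^Tq^{-k}\|\delta_k\|^2+\sum_{k=1}^T\bar\eta_k\Big(\frac c4\|h_k\|^2-\|A\|\|\lambda^\circ\|\|h_k\|\Big).$$
Each term of the last sum is at least $-\|A\|^2\|\lambda^\circ\|^2/c$.

*Conclusion.* Comparing with (11), the terms in $\delta_k$ cancel and
$$\frac c4q^{-T}\|h_T\|^2\le(T+2)\frac{\|A\|^2\|\lambda^\circ\|^2}c. \tag{14}$$
We have $q^T\le T^{-6}$, and $\sqrt{T+2}\,\ln T\le T$ for $T\ge50$. Hence $\|x_T-x^\circ\|\le2D/T^2$.

Moreover $2\gamma-1/\ln T\le1+s\le2$, so $(1-q)^{1+s}\le36e\,(\ln T)^2T^{-2\gamma}$. Therefore
$$\epsilon\le392\,\frac{\|A\|^2}\alpha\,\frac{(\ln T)^3}{T^{2\gamma}}.$$
By (8),
$$\|x_T-\bar x\|\le\Big(\frac{\sqrt{98}\,(\ln T)^{3/2}}{T^\gamma}+\frac2{T^2}\Big)D,\qquad\|[Ax_T-b]_+\|\le\Big(\frac{392\,(\ln T)^3}{T^{2\gamma}}+\frac2{T^2}\Big)\|A\|D.$$
These imply the stated bounds.

*Inexact equilibria.* In the setting of Remark 1, keep the notation $x_k=x(\lambda_k)$. Only the inequality in (10) changes, by the additional term $\tau\|A\|\varepsilon_0\|v_k\|$ on its right side. Its sum with the term dropped from (10) is at most $\tau^2\|A\|^2\varepsilon_0^2/(2(1-q))$. The right side of (14) thus grows by at most $c\,q^{-T}\varepsilon_0^2/(8(1-q)^2)$. The bound on $\|h_T\|$ grows by at most $\varepsilon_0/(1-q)\le T\varepsilon_0$. ∎

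## References

[1] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," arXiv:1702.08789, 2017.

[2] A. Beck and M. Teboulle, "A fast dual proximal gradient algorithm for convex minimization and applications," *Oper. Res. Lett.*, 2014.

[3] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[4] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[5] J.-S. Pang, G. Scutari, D. P. Palomar and F. Facchinei, "Design of cognitive radio systems under temperature-interference constraints: A variational inequality approach," *IEEE Trans. Signal Process.*, 2010.

[6] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," arXiv:2002.08872, 2020.

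[7] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proc. ICML*, 2022.

[8] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, 2021.

[9] M. Meng and X. Li, "Linear last-iterate convergence for continuous games with coupled inequality constraints," arXiv:2207.13924, 2022.

[10] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[11] M. M. Meerschaert and C. Tadjeran, "Finite difference approximations for fractional advection–dispersion flow equations," *J. Comput. Appl. Math.*, 2004.

[12] M. Eiermann, W. Niethammer and R. S. Varga, "A study of semiiterative methods for nonsymmetric systems of linear equations," *Numer. Math.*, 1985.

[13] O. Nevanlinna, *Convergence of Iterations for Linear Equations*. Birkhäuser, 1993.

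[14] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *Proc. AISTATS*, 2020.

[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[16] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, 1968.

[17] L. Lessard, B. Recht and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

[18] Y. Nesterov, "How to make the gradients small," *Optima*, no. 88, 2012.

[19] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, 2006.
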